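# Online Caching Networks with Competitive Guarantees: Two Slots Separate Constant from Polynomial Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the cost of a cache network under adversarial requests with that of a dynamic offline optimum that pays for its updates. Paths contain at most $d$ caches, online caches hold $k$ items, and offline caches hold $h$. Our main result is that, for fixed $d,h\ge2$ and $k\le dh-2$, every online algorithm has competitive ratio $n^{\Omega(1)}$ on a network of $n$ caches with adversarially chosen paths. This holds even for randomized, centralized, computationally unbounded algorithms. The proof uses probabilistically checkable proofs and parallel repetition, but no complexity assumption.

Two more slots remove all dependence on the network. For $k\ge dh$, a path replication algorithm without control messages is $\frac{k+1}{k+1-dh}$-competitive, provided that it may copy passing responses for free and that an update costs at least as much as a fetch from the server. No deterministic algorithm has a better worst-case ratio. In the remaining cases with $k<dh$, we prove a lower bound of $\Omega(\log n)$.

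**Key words:** caching networks, path replication, competitive analysis, resource augmentation.

## 1 INTRODUCTION

In the caching networks of Ioannidis and Yeh [12], a request travels along a path until it meets a copy of its item, and the response pays for each edge on the way back. Li, Si Salem, Neglia, and Ioannidis [16] let an adversary choose both items and paths, and obtained $O(\sqrt T)$ $(1-1/e)$-regret against the best static allocation. They proposed two further directions. One is to give guarantees for *path replication* algorithms, which store only items carried by passing responses. The other is to compete with a *dynamic* optimum.

Their guarantee concerns the caching gain and says little about the remaining cost. If the optimum eliminates all routing cost, the guarantee still allows a $1/e$ fraction of the cost of having no caches. We therefore pursue both directions with the benchmark that Sleator and Tarjan [19] used for one cache: how much extra storage keeps the *cost* within a constant factor of the dynamic optimum, however large the network?

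Let paths contain at most $d\ge2$ caches, and let the online and offline capacities be $k$ and $h$. Our contributions are as follows, in the cost model of Section 3.

- **A polynomial lower bound.** If $h\ge2$ and $k\le dh-2$, every randomized algorithm has ratio $n^{\Omega(1)}$ on some network with $n$ caches and $n$ items (Theorem 5.1). For $k\ge h$, a polynomial upper bound also holds (Proposition 6.3).
- **The exact deterministic ratio above the threshold.** If $k\ge dh$, a path replication algorithm attains ratio $\frac{k+1}{k+1-dh}$ (Theorem 4.1). In the worst case over networks, even centralized deterministic algorithms that prefetch do no better (Theorem 5.2).
- **The exact threshold.** For every $h\ge1$, a ratio independent of the network is possible if and only if $k\ge dh$. This remains true when the online algorithm also pays for copying responses (Proposition 6.1).

The lower bounds use adversarial paths in a network where only links to the server have a cost. They make no claim about trees or hop-count costs.

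Section 2 discusses earlier work, and Section 3 gives the model. Sections 4 and 5 present the algorithm and the lower bounds, Section 6 contains extensions, and Section 7 concludes. The proofs are in the appendices.

## 2 RELATED WORK

Si Salem et al. [18] obtain static and dynamic approximate-regret bounds for a class of submodular objectives that includes the caching gain. Like the bounds of [12, 16], these do not control the ratio of costs.

Competitive analysis with unequal capacities originates in [19]. Our algorithm is a variant of Young's GreedyDual [20, 21] with bypassing [11], and its analysis adapts his credit argument. Korupolu and Dahlin [13] evaluated GreedyDual in cooperative caches by simulation. A slack proportional to the number of alternatives also appears in upper bounds for dynamic edge orientation [6] and dynamic set cover [4].

The closest lower bound is due to Li, Plaxton, Tiwari, and Venkataramani [15], in a different model of cooperating caches in an ultrametric of depth $d$. They show that a capacity blowup of $\Theta(d)$ is necessary and sufficient for a constant ratio, and that blowup $b$ forces ratio $\Omega(\log(d/b))$. Chrobak et al. [8] study paging in which each request names the slots that may serve it. Without extra capacity, they prove polynomial lower bounds for deterministic algorithms with request sets of constant size. Their linear randomized bound uses sets containing half of all slots. Our bound holds for randomized algorithms, paths of constant length, and almost $d$ times the storage.

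The fractional problem behaves very differently. Bhattacharya et al. [4] chase packing and covering constraints with ratio $O(\epsilon^{-1}\log(d/\epsilon))$ and capacity slack $1+\epsilon$, when covering constraints have $d$ variables. Our lower bound is thus caused by integrality. The polynomial recourse bound of Krishnaswamy et al. [14] for load balancing applies to offline algorithms too, so it does not bound a competitive ratio.

Our construction borrows from hardness of approximation. Its caches encode clauses of the promise satisfiability problems of Austrin, Guruswami, and Håstad [1] and of Brandts, Wrochna, and Živný [5]. The NP-hard range in [5] corresponds to $k\le dh-2$, and Lemma B.2 adapts their small "smug sets". The layering follows Dinur et al. [10], and the use of several time scales recalls Bentley and Saxe [3]. What is new is the use of these tools to force movement by an algorithm for which NP-hardness is no obstacle.

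## 3 MODEL

### 3.1 Caching Network

We use the model of [16] with one request per round, and write $[m]=\{1,\dots,m\}$. The network is a graph with nonnegative edge weights. Each item of a catalog $\mathcal C$ is stored permanently at its designated servers. Some nodes are *caches*, and cache $v$ can hold $c_v$ items. An *allocation* $A$ is a set of cache–item pairs that respects these capacities. Caches start empty.

### 3.2 Requests and Routing Costs

A request $r=(i,p)$ consists of an item and a simple path ending at a designated server of that item. At most $d$ caches precede the server on $p$. The first node that holds $i$ responds along the reverse path. The routing cost $C_r(A)$ is the total weight of the edges that the response crosses.

Let $w^p_v$ be the weight of the response route from the end of $p$ to $v$, and let $\bar L$ be the largest possible routing cost.

### 3.3 Update Costs and the Offline Problem

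Inserting item $i$ at cache $v$ costs $w'_{v,i}$, and evictions are free. We assume that an update is no cheaper than a fetch from the server:

$$w'_{v,i}\ge w^p_v\quad\text{for every possible request }(i,p)\text{ and cache }v\in p.\tag{1}$$

The comparator has capacities $h_v\le c_v$ and knows the requests $r^1,\dots,r^T$ in advance. With $B^0=\emptyset$, its cost is

$$\mathrm{OPT}=\min_{B^1,\dots,B^T}\ \sum_{t=1}^T\Big(C_{r^t}(B^t)+\sum_{(v,i)\in B^t\setminus B^{t-1}}w'_{v,i}\Big).$$

Capacities are *uniform* if $c_v=k$ and $h_v=h$ for every cache.

### 3.4 Online Problem

An online algorithm fixes its allocation before it sees the next request. A cache crossed by a response may keep an *on-path copy* of the item. This creates no traffic and is free. Any other insertion is a *prefetch* and costs $w'_{v,i}$. A path replication algorithm never prefetches.

Let $\mathrm{ALG}$ be the total routing and prefetch cost. An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+b$ for every fixed request sequence, with $b$ independent of the sequence. Making on-path copies free only strengthens our lower bounds. Section 6 treats the case in which they are charged.

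## 4 DISTRIBUTED ONLINE ALGORITHM

In PathGreedyDual, each cache $v$ keeps a credit $\phi_{v,i}$ for every item $i$ that it holds. Each response carries one number: the cost $m$ accumulated since it left the responding node. When a response for $i$ reaches $v$, the cache takes two steps.

1. Admit $i$ with credit $\phi_{v,i}=m$.
2. If $c_v+1$ items are now present, subtract the smallest credit from all their credits and discard one item of zero credit, possibly $i$.

Hits trigger no action. The credit is the cost that the response *actually paid*, so an item found at a nearby cache receives little credit. This is the only coordination among caches.

**Theorem 4.1.** *Assume (1), and suppose that*

$$\sigma=\max_{(i,p)}\ \sum_{\text{caches }v\in p}\frac{h_v}{c_v+1}<1.$$

*Then PathGreedyDual satisfies $\mathrm{ALG}\le\mathrm{OPT}/(1-\sigma)$ on every request sequence. For uniform capacities with $k\ge dh$,*

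$$\mathrm{ALG}\le\frac{k+1}{k+1-dh}\,\mathrm{OPT}.$$

The proof is in Appendix A. Any cost paid beyond the comparator's becomes credit on a copy that the comparator holds. Step 2 removes from such copies at most a $\sigma$ fraction of the algorithm's cost.

## 5 NEGATIVE RESULTS

Let $\mathcal K_n$ consist of $n$ caches and one server holding the whole catalog. Edges between caches have weight 0, edges to the server have weight 1, and all update costs are 1. A request may visit any $d$ distinct caches before the server. Thus (1) holds, and the routing cost counts *misses*, that is, requests that reach the server. Capacities are uniform. From here on, hidden constants may depend on $d$, $h$, and $k$.

Our main result is the following.

**Theorem 5.1.** *Fix $d\ge2$ and $h\ge2$. There is an $\epsilon=\epsilon(d,h)>0$ such that, for all $k\le dh-2$ and all sufficiently large $n$, every randomized online algorithm on $\mathcal K_n$ with $n$ items has competitive ratio at least $n^\epsilon$. The bound holds against comparators with zero routing cost.*

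The proof is in Appendix B. The adversary draws a secret and reveals it in pieces through the requests. One static allocation, which encodes the secret, serves every request. The online algorithm must guess the secret, but its extra storage lets it keep several guesses and patch old ones locally. Three ingredients defeat this.

1. Capacity constraints let us extract a short list of guesses from each small part of the network. Escaping from this list requires many insertions.
2. A PCP of proximity makes a list formed before a piece is revealed incompatible with later lists. This happens almost everywhere, so local patches do not suffice.
3. The pieces are revealed on $dh-1$ nested time scales. Unless the algorithm rebuilds some scale many times, some cache must hold one item from every scale, which is one item too many.

A simpler construction shows that Theorem 4.1 is exact and covers the remaining parameters.

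**Theorem 5.2.** *Fix $d\ge2$ and $k\ge h\ge1$, and consider $\mathcal K_n$ with $\max\{k+1,dh\}$ items.*

*(a) If $k\ge dh$, every deterministic algorithm has competitive ratio at least $\frac{k+1}{k+1-dh}-O(1/\log n)$.*

*(b) If $k<dh$, every randomized algorithm has competitive ratio $\Omega(\log n)$.*

The proof is in Appendix C.

## 6 EXTENSIONS

The following statements are proved in Appendix D.

**Charging every update.** The threshold is unchanged if the online algorithm pays for all insertions, as in the extended regret of [16].

**Proposition 6.1.** *Under the assumptions of Theorem 4.1, some path replication algorithm has cost at most $\frac{2(d+1)}{1-\sigma}\mathrm{OPT}$ even when each on-path copy is charged $w'_{v,i}$.*

**Dynamic regret.** Let $P_T$ be the number of insertions made by a comparator $B^1,\dots,B^T$.

**Corollary 6.2.** *For uniform capacities with $k\ge dh$, and without assumption (1), PathGreedyDual satisfies*

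$$\mathrm{ALG}\le\frac{k+1}{k+1-dh}\Big(\sum_tC_{r^t}(B^t)+\bar L\,P_T\Big)$$

*for every comparator. In the setting of Theorem 5.1, any guarantee of the form $\mathbb E[\mathrm{ALG}]\le a\sum_tC_{r^t}(B^t)+a'P_T+o(T)$ requires $a'\ge n^\epsilon$, whatever the value of $a$.*

**Below the threshold.** Polynomial growth is also attainable.

**Proposition 6.3.** *Assume (1), positive update costs, and $c_v\ge h_v$. Let $H=\sum_vh_v$. Some centralized randomized algorithm, not necessarily efficient, is $O(H^2\log^2(|\mathcal C|+1))$-competitive.*

Hence, for $d\ge 2$ and $2\le h\le k\le dh-2$, the optimal randomized ratio on $\mathcal K_n$ with $n$ items is $n^{\Theta(1)}$.

## 7 CONCLUSION

With $d$ times the comparator's storage, caches that only observe response costs attain the best possible deterministic ratio. For $h\ge2$, removing two slots makes the worst-case ratio polynomial in the network size, regardless of coordination or computing power.

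Our exponent $\epsilon$ is small, and we have not tried to optimize it. For $k=dh-1$, and for $h=1$ with $k<d$, we prove only a logarithmic lower bound. The true growth in those cases remains open, as does the optimal randomized ratio for $k\ge dh$.

## A PROOF OF THEOREM 4.1

Fix a comparator with total update cost $U$. Let $C_t$ and $C_t^*$ be the routing costs of the algorithm and the comparator in round $t$. Set $\phi_{v,i}=0$ for items not held, and define

$$\Phi=\sum_{(v,i)\in B}(w'_{v,i}-\phi_{v,i}),$$

where $B$ is the comparator's current allocation. Initially $\Phi=0$. By (1), every term is nonnegative. The potential changes in three ways.

- The comparator's updates raise it by at most $U$ in total.
- Step 1 never raises it. If $C_t>C_t^*$, the response crosses the cache at which the comparator serves the request. It arrives there with $m=C_t-C_t^*$, so $\Phi$ falls by at least this amount.
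- Subtracting $\Delta$ in Step 2 at cache $v$ raises it by at most $h_v\Delta$.

Let $\Lambda_v$ be the sum of the amounts $\Delta$ at $v$. Since $\Phi\ge0$,

$$\sum_tC_t\le\sum_tC_t^*+U+\sum_vh_v\Lambda_v.$$

Each subtraction removes $(c_v+1)\Delta$ credit from $v$. In round $t$, cache $v$ receives at most $C_t$ credit, and only if it lies on the path $p^t$. Therefore

$$\sum_vh_v\Lambda_v\le\sum_tC_t\sum_{v\in p^t}\frac{h_v}{c_v+1}\le\sigma\sum_tC_t.$$

Combining the two inequalities proves the theorem. ∎

## B PROOF OF THEOREM 5.1

Put $N=dh-1\ge3$. An algorithm need not use all its capacity, so we may assume that $k=N-1$. The construction has one growing parameter $D$, and all constants are independent of it.

### B.1 Tools

Distances between binary strings are relative Hamming distances. We use three known results.

**Codes** (Gilbert–Varshamov). For every $\ell$, there is a linear map $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^M$, with $M=O(\ell)$, that sends distinct messages to words at distance at least $1/4$.

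**PCPs of proximity** [2, 9]. There are absolute constants $q\ge1$ and $\kappa>0$ with the following property. For every Boolean circuit with input $y$, there is a list of constraints whose length is polynomial in the circuit size. Each constraint is a predicate on $q$ Boolean variables, taken from $y$ and from additional proof variables. Moreover:

- every accepted $y$ extends to an assignment that satisfies all the constraints;
- if $y$ is at distance at least $1/16$ from every accepted input, every extension violates at least a $\kappa$ fraction of the constraints.

By repeating constraints as evenly as possible and halving $\kappa$, we may increase the length of the list to any prescribed value.

**Parallel repetition** [17]. For every $\zeta>0$ and every bound on the number of possible answers, there is a $\theta<1$ with the following property. If a one-round two-prover game obeying that bound has value at most $1-\zeta$, its $R$-fold parallel repetition has value at most $\theta^R$.

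### B.2 Secrets and a Three-Player Test

Set $\eta=1/(4N^6)$, and choose a constant $b$ with $2^{-b}\le\eta^2/2$. Take a complete $D$-ary tree with $N$ levels. Each vertex $\nu$ has an independent uniform *secret* $z_\nu\in\{0,1\}^b$. Let $y^*\in\{0,1\}^M$ be the encoding of the concatenation of all secrets.

Let $X_{\nu,z}$ be the set of codewords whose message has value $z$ in the part belonging to $\nu$. This is an affine subspace, so a circuit of size $O(M^2)$ recognizes it. For $z\ne z'$, the sets $X_{\nu,z}$ and $X_{\nu,z'}$ are at distance at least $1/4$.

Let $\Psi_{\nu,z}$ be a PCP of proximity for $X_{\nu,z}$. All these systems have the same number $Q=D^{O(1)}$ of constraints. They share the variables $y_1,\dots,y_M$, while proof variables are private to $\nu$. Write $\Psi_\nu=\Psi_{\nu,z_\nu}$. The word $y^*$ extends to one assignment $\alpha^*$ that satisfies every $\Psi_\nu$.

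A *query* is a triple $(x,\psi,e)\in[M]\times[Q]\times\{0,\dots,q\}$. Under a given system, it *points to* $y_x$ if $e=0$, and to the $e$-th variable of constraint $\psi$ otherwise. A *batch* is a sequence of $R$ queries, where $R$ is a constant chosen below. A batch has three *readings*:

1. The *coordinate reading* lists the values $x$. It mentions the variables $y_x$.
2. The *constraint reading* lists the pairs $(x,\psi)$. It mentions the variables $y_x$ and the variables of the constraints $\psi$.
3. The *variable reading* lists, and mentions, only the variables pointed to.

In the *test* for $\Psi_{\nu,z}$, three players receive these three readings of a uniform batch, in this order. Each assigns bits to the variables that its reading mentions. They pass if they agree on shared variables and the second player satisfies its $R$ constraints.

For a strategy $F$ of the first player, let $\mathrm{val}(F,z)$ be the largest pass probability over the strategies of the other two. The next lemma says that the first player is unlikely to pass without knowing the secret.

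**Lemma B.1.** *There is a constant $R$ such that $\mathbb E_z[\mathrm{val}(F,z)]\le\eta$ for all $\nu$ and $F$, where $z$ is uniform in $\{0,1\}^b$.*

*Proof.* Fix $z\ne z'$ and consider the following two-prover game. The referee draws $x,\psi,\psi',e,e'$ independently and uniformly.

- Alice receives $(x,\psi,\psi')$ and returns $a,a'\in\{0,1\}^{q+1}$, indexed from 0.
- Bob receives the variable pointed to by $(x,\psi,e)$ under $\Psi_{\nu,z}$ and the variable pointed to by $(x,\psi',e')$ under $\Psi_{\nu,z'}$. He returns two bits.

They win if $(a_1,\dots,a_q)$ satisfies constraint $\psi$ of the first system, $(a'_1,\dots,a'_q)$ satisfies constraint $\psi'$ of the second, $a_0=a'_0$, and Bob's bits are $(a_e,a'_{e'})$.

Suppose that deterministic strategies lose with probability $\delta$. Call $(x,\psi,\psi')$ *good* if they win for all $(e,e')$. The fraction of triples that are not good is at most $\delta'=(q+1)^2\delta$.

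Define an assignment $\alpha_{\psi'}$ by taking Bob's first bit as a function of his first input, with his second input fixed to the first variable of $\psi'$. Define $\alpha'_\psi$ symmetrically. Consider a good triple. Taking $e'=1$ and varying $e$ shows that $\alpha_{\psi'}$ satisfies $\psi$ and gives $y_x$ the value $a_0$. Likewise, $\alpha'_\psi$ satisfies $\psi'$ and gives $y_x$ the value $a_0'=a_0$.

Hence, for uniform $(\psi,\psi')$, each of the following has expectation at most $\delta'$:

- the fraction of $\Psi_{\nu,z}$ violated by $\alpha_{\psi'}$;
- the fraction of $\Psi_{\nu,z'}$ violated by $\alpha'_\psi$;
- the distance between the $y$-parts of these two assignments.

For some pair $(\psi,\psi')$, all three are at most $3\delta'$. If $3\delta'<\min\{\kappa,1/8\}$, then $X_{\nu,z}$ and $X_{\nu,z'}$ are at distance less than $\frac1{16}+\frac18+\frac1{16}=\frac14$, which is impossible. Thus the value of the game is at most $1-\zeta$, where $\zeta=\min\{\kappa,1/8\}/(3(q+1)^2)$. By parallel repetition, we can choose a constant $R$ for which the repeated game has value at most $\eta^2/2$.

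Now fix $F$. For each $z$, fix optimal strategies for the other two players, and let $f_z(\mathbf x)$ be the pass probability given the coordinate reading $\mathbf x$. For $z\neq z'$, the quantity $\mathbb E_{\mathbf x}[f_zf_{z'}]$ is the probability of passing two tests that share $\mathbf x$ and are otherwise independent.

If both tests pass, both second players agree with $F(\mathbf x)$, and hence with each other on the variables $y_x$. So if Alice simulates the two second players and Bob simulates the two third players, they win all $R$ games. It follows that $\mathbb E_{\mathbf x}[f_zf_{z'}]\le\eta^2/2$. By Cauchy–Schwarz,

$$\big(\mathbb E_z\,\mathrm{val}(F,z)\big)^2\le\mathbb E_{\mathbf x}\big(\mathbb E_zf_z(\mathbf x)\big)^2\le2^{-b}+\eta^2/2\le\eta^2.\qquad∎$$

### B.3 The Request Sequence

There is one *stage* for each tree vertex. Stages occur in depth-first preorder.

**Probes and views.** A *probe* consists of a root-to-leaf path $\nu_1,\dots,\nu_N$ and batches $\beta_1,\dots,\beta_N$. The number of probes is

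$$\Pi=D^{N-1}\big(MQ(q+1)\big)^{RN}=D^{O(1)}.$$

The $j$-th *view* of a probe consists of the vertex $\nu_j$ and one reading of each batch $\beta_l$, taken under $\Psi_{\nu_l}$:

- the variable reading if $l<j$;
- the constraint reading if $l=j$;
- the coordinate reading if $l>j$.

Different probes can share a view. Let $\mu(u)$ be the number of probes that have view $u$, so that $\sum_u\mu(u)=N\Pi$. If the vertex of $u$ is internal, exactly $\mu(u)/D$ of these probes pass through each of its children. The views at $\nu$, and their multiplicities, depend only on the secrets of $\nu$ and its ancestors.

A *label* of $u$ is an assignment to the variables mentioned in $u$ that satisfies the $R$ constraints of its constraint reading. Each view has $O(1)$ labels. The restriction of $\alpha^*$ is one of them.

**Items.** For each view $u$ and each function $g$ from its labels to $[d]$, create $dN$ items of *type* $(u,g)$. They are *opened* at the start of the stage of $u$'s vertex.

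An assignment $\alpha$ *matches* an item of type $(u,g)$ at *position* $s\in[d]$ if its restriction to $u$ is a label that $g$ maps to $s$.

**Caches.** A *description* lists $N$ distinct items, each at one position. It is *admissible* if no assignment matches more than $h$ of these items at their listed positions. We create two kinds of caches, each with an admissible description.

- Each view $u$ has $\mu(u)$ identical *blocks*. A block contains one cache for every admissible description whose items all belong to $u$. These caches are opened together with the items of $u$.
- Each probe has one *probe cache* for every admissible description that lists one item from each of its $N$ views, all at position 1. These caches are opened at the start of the stage of the probe's leaf.

There are $O(\Pi)$ caches and $O(\Pi)$ items. Choose $D=n^{\Omega(1)}$ so that both numbers are at most $n$. We identify them with the nodes and items of $\mathcal K_n$ in the order in which they are opened.

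**Requests.** Each stage consists of $Z=D\Pi n^{d+1}$ independent requests. To draw one, choose a uniform open item $i$. For each $s\in[d]$ independently, choose $v_s$ uniformly among the open caches that list $i$ at position $s$. Request $i$ along $v_1,\dots,v_d$ and then the server.

These caches are distinct, because a description gives an item only one position. They also exist. Indeed, any pair $(i,s)$ extends to an admissible description by adding $N-1$ other items of the same view that have $g\equiv1$, all at position 2.

Everything that happens up to the end of a stage is independent of the secrets of later stages.

**The comparator.** Let each cache hold the listed items that $\alpha^*$ matches at their listed positions. By admissibility, there are at most $h$ of them. Every item is matched by $\alpha^*$ at some position $s$, so every request for it finds a copy at $v_s$. The comparator therefore never misses, and its total cost is $O(\Pi)$.

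We will show that every online algorithm pays $\Omega(D\Pi)$ in expectation, from any initial allocation.

### B.4 Extracting Short Lists

Fix an online allocation and an open item $i$. The *fill* of $(i,s)$ is the fraction of blocks of $i$'s view in which every cache that lists $i$ at position $s$ holds $i$.

The allocation is *settled* if every open item $i$ has a position $s$ such that all open caches listing $i$ at $s$ hold it. If the allocation is not settled, the next request misses with probability at least $n^{-(d+1)}$. The *snapshot* of a stage is the first settled allocation that faces one of its requests, if there is one.

**Lemma B.2.** *In any snapshot, every open view $u$ has an item $i$, of some type $(u,g)$, such that $|g^{-1}(1)|\le N$ and the fill of $(i,s)$ is at most $1-1/N$ for all $s\ge2$.*

*Proof.* Call $(g,s)$ *popular* if at least $N$ items of type $(u,g)$ have fill greater than $1-1/N$ at $s$. Call a set of labels *big* if it contains $g^{-1}(s)$ for some popular pair $(g,s)$. Big sets have two properties.

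*(i) Every partition of the labels into $d$ possibly empty parts has a big part.* The partition defines a function $g$. Each of the $dN$ items of type $(u,g)$ has fill 1 at some position, so some pair $(g,s)$ is popular.

*(ii) Among any $N$ big sets, with repetition allowed, some label belongs to more than $h$.* Suppose not. By popularity, we can choose $N$ distinct items, one for each set, with fill greater than $1-1/N$ at the corresponding positions. They form an admissible description. Each item is absent from the cache with this description in less than a $1/N$ fraction of the blocks. In some block, this cache therefore holds all $N>k$ items, a contradiction.

By (ii), the empty set is not big. Choose disjoint sets $W_2,\dots,W_d$, none of them big, whose union is as large as possible. Let $L$ be the complement of this union. By (i), $L$ is big. By maximality, $W_s\cup\{\lambda\}$ is big for every $s\ge2$ and every $\lambda\in L$.

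Suppose that $|L|\ge(d-1)h$. Choose distinct labels $\lambda_{s,r}\in L$ for $2\le s\le d$ and $r\in[h]$. Take the sets $W_s\cup\{\lambda_{s,r}\}$ together with $h-1$ copies of $L$. These are $(d-1)h+h-1=N$ big sets, and no label belongs to more than $h$ of them. This contradicts (ii). Hence $|L|<(d-1)h\le N$.

Let $g$ equal 1 on $L$ and $s$ on $W_s$. No pair $(g,s)$ with $s\ge2$ is popular. So at most $(d-1)(N-1)$ of the $dN$ items of type $(u,g)$ have fill greater than $1-1/N$ at some position $s\ge2$. Any remaining item has the required properties. ∎

### B.5 Paying for On-Path Copies

Call an open item *low* if its fills at all positions $s\ge2$ are at most $1-1/(2N)$. An insertion is *counted* if its item is low just before it. For an on-path copy, this means just before the request. Let $Y$ be the number of counted insertions.

**Lemma B.3.** $\mathbb E[Y]=O(\mathbb E[\mathrm{ALG}])$.

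*Proof.* Each prefetch costs 1, so it suffices to bound on-path copies. Condition on the past and on the next request being for a low item $i$ of view $u$. Let $\pi$ be the probability that $v_1$ lacks $i$. No copy is made unless this happens, so the expected number of copies is at most $d\pi$.

Let $\gamma=O(1)$ bound the size of a block. For $s\ge2$, only caches in the blocks of $u$ list $i$ at $s$. There are at most $\gamma\mu(u)$ of them, and at least $\mu(u)/(2N)$ lack $i$. The request therefore misses with probability at least $\pi(2N\gamma)^{-(d-1)}$. Summing over requests proves the claim. ∎

### B.6 Completing the Proof

For the analysis, draw a uniform probe independently of the run. Let its path be $\nu_1,\dots,\nu_N$ and its views be $u_1,\dots,u_N$.

For $j<N$, let $\tau_j$ be the stage immediately before $\nu_{j+1}$, and let $\tau_N=\nu_N$. View $u_j$ is open at stage $\tau_j$. Apply Lemma B.2 to $u_j$ in the snapshot of $\tau_j$, breaking ties in a fixed order. This gives an item $i_j$ of type $(u_j,g_j)$ and an ordered list $L_j=g_j^{-1}(1)$ of at most $N$ labels. If the snapshot does not exist, set $L_j=\emptyset$.

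When all snapshots exist, define the *window* of a non-root vertex $\nu$. It runs from the snapshot of the stage before $\nu$ to the snapshot of the last stage in $\nu$'s subtree. The windows of siblings do not overlap.

Consider three events.

- $E_1$: some stage has no snapshot.
- $E_2$: all snapshots exist and, for some $j<N$, the items of $u_j$ receive more than $\mu(u_j)/(2N)$ counted insertions in the window of $\nu_{j+1}$.
- $E_3$: three of the lists $L_1,\dots,L_N$ contain labels that agree on all shared variables.

**One of these events always occurs.** Suppose that neither $E_1$ nor $E_2$ occurs. For $j<N$, item $i_j$ begins the window of $\nu_{j+1}$ with fills at most $1-1/N$ at all positions $s\ge2$. While it is low, all its insertions are counted, and each raises a fill by at most $1/\mu(u_j)$. It therefore remains low throughout the window, and in particular in the snapshot of $\nu_N$. Item $i_N$ is low in that snapshot by its choice.

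This snapshot is settled, and a low item has no position $s\ge2$ of fill 1. So each $i_j$ is held by every open cache that lists it at position 1. If the description $(i_1,1),\dots,(i_N,1)$ were admissible, its probe cache would hold $N>k$ items. Hence some assignment matches at least $h+1\ge3$ of these items at position 1. Its restrictions to their views witness $E_3$.

**Bounding $E_1$.** On this event, at least $Z$ requests face allocations that are not settled. The expected number of such requests is at most $n^{d+1}\mathbb E[\mathrm{ALG}]$. Thus

$$\Pr[E_1]\le\frac{\mathbb E[\mathrm{ALG}]}{D\Pi}.\tag{2}$$

**Bounding $E_2$.** Fix a run in which all snapshots exist. For a view $u$ and a child $\nu$ of its vertex, let $Y_{u,\nu}$ be the number of counted insertions of $u$'s items in the window of $\nu$. Since sibling windows do not overlap, $\sum_{u,\nu}Y_{u,\nu}\le Y$. The number of probes for which $E_2$ holds is at most

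$$\sum_{u,\nu}\frac{\mu(u)}{D}\,\mathbb 1\Big(Y_{u,\nu}>\frac{\mu(u)}{2N}\Big)\le\frac{2N}{D}\,Y.$$

By Lemma B.3,

$$\Pr[E_2]=O\Big(\frac{\mathbb E[\mathrm{ALG}]}{D\Pi}\Big).\tag{3}$$

**Bounding $E_3$.** Fix levels $j_1<j_2<j_3$ and an index in $[N]$ for each of their lists. There are at most $N^6$ choices. We bound the probability that the three indexed labels exist and agree.

Condition on the probe's path, on all its batches except $\beta_{j_2}$, and on the run before stage $\nu_{j_2}$, including the secrets of the earlier stages. Stage $\tau_{j_1}$ precedes $\nu_{j_2}$, so its snapshot is now fixed. View $u_{j_1}$ depends on $\beta_{j_2}$ only through the coordinate reading. The indexed label of $L_{j_1}$ therefore defines a fixed first-player strategy $F$, extended arbitrarily where that label does not exist. The secret $z=z_{\nu_{j_2}}$ is still uniform.

Now condition also on the rest of the run. The batch $\beta_{j_2}$ remains uniform. The indexed label of $L_{j_2}$ is a function of its constraint reading, and the indexed label of $L_{j_3}$ is a function of its variable reading. These define strategies for the second and third players.

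If the three labels exist and agree, the players pass the test for $\Psi_{\nu_{j_2},z}$. This has conditional probability at most $\mathrm{val}(F,z)$. Averaging with Lemma B.1 and taking a union bound gives

$$\Pr[E_3]\le N^6\eta=\tfrac14.\tag{4}$$

Since $\Pr[E_1]+\Pr[E_2]+\Pr[E_3]\ge1$, the bounds (2)–(4) yield $\mathbb E[\mathrm{ALG}]=\Omega(D\Pi)$.

Nothing in the argument depends on the initial allocation. We may therefore concatenate $m$ independent copies of the sequence. The algorithm pays $\Omega(mD\Pi)$ in expectation, while the comparator never misses and makes $O(m\Pi)$ insertions. As $m\to\infty$, any additive constant becomes negligible. The competitive ratio is thus $\Omega(D)=n^{\Omega(1)}$. ∎

## C PROOF OF THEOREM 5.2

Here let $N=\max\{k+1,dh\}$, and identify the catalog with $\mathbb Z_N$. Use $n_0=2dN\cdot d^J\le n$ caches, with $J=\Theta(\log n)$.

A *phase* has $J$ stages. We maintain a partition of the caches into ordered groups of equal size, starting with singletons. In each stage, the groups are partitioned into ordered $d$-tuples. For each tuple and each rank within a group, form a path from the $d$ caches of that rank. Then concatenate the groups of each tuple. The $n_0/d$ paths of a stage share no cache.

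**A hidden coloring.** In each stage, a cache's group has an index in $\{0,\dots,d-1\}$ within its tuple. Color the cache by the sum of its $J$ indices modulo $d$.

Consider the caches on one path. They have equal indices in earlier stages, because their ranks are equal. They have equal indices in later stages, because they join the same group. Their indices in the current stage are distinct. Every path thus contains all $d$ colors.

For $\xi\in\mathbb Z_N$, let allocation $B_\xi$ place items $\xi+ch+1,\dots,\xi+ch+h$ in each cache of color $c$. Each path then holds $dh$ distinct items. For uniform $\xi$, each request on these paths misses with probability $1-dh/N$.

**Deficient paths.** Call a path *deficient* if, at the start of its stage, some item is absent from all its online caches. If that item is requested on the path during the stage, the algorithm must pay for a miss or for a prefetch on this path. These charges are distinct, because the paths share no cache.

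Suppose that there are $G\ge2dN$ groups and that the tuples are formed uniformly at random. Fix a rank. Each of the $G$ caches of this rank lacks some item, so one item is absent from at least $G/N\ge2d$ of them. A uniform $d$-subset lies among those caches with probability at least $((G/N-d)/G)^d\ge(2N)^{-d}$. The expected number of deficient paths is therefore at least $\chi n_0$, where $\chi=(2N)^{-d}/d$.

*(a)* Here $N=k+1$. The adversary can simulate the deterministic algorithm. In each stage, it chooses tuples that give at least $\chi n_0$ deficient paths, and requests one absent item on each. A phase then has $T_0\ge\chi n_0J$ requests and costs the algorithm at least $T_0$. Some $B_\xi$ costs at most

$$n_0h+\Big(1-\frac{dh}N\Big)T_0\le\Big(1-\frac{dh}{k+1}+\frac h{\chi J}\Big)T_0.$$

*(b)* Here $N=dh$. Choose the tuples at random, and request every item on every path. The algorithm pays at least $\chi n_0J$ per phase in expectation. Allocation $B_0$ never misses and costs at most $n_0h$ to install.

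In both cases, repeating phases removes the additive constant and gives the stated ratio. ∎

## D PROOFS FOR SECTION 6

**Proof of Proposition 6.1.** Keep credits also for items that are not held. A passing response adds $m$ to $\phi_{v,i}$, and the item is admitted only when $\phi_{v,i}\ge w'_{v,i}$. Step 2 applies only to admitted items.

By (1), credits never exceed $2w'_{v,i}$. The argument of Appendix A, with $2w'_{v,i}$ in the potential, bounds the routing cost by $2\,\mathrm{OPT}/(1-\sigma)$. Items are discarded with zero credit, so each admission follows the receipt of at least $w'_{v,i}$ new credit. The total credit issued is at most $d$ times the routing cost, and it therefore covers all insertions. ∎

**Proof of Corollary 6.2.** PathGreedyDual does not use the update costs, so we may apply the argument of Appendix A with $w'_{v,i}=\bar L$. For the lower bound, use the $m$ concatenated sequences of Section B.6. For fixed $n$, their total length is $T=\Theta(m)$. The comparator has zero routing cost and $P_T=O(m\Pi)$, while $\mathbb E[\mathrm{ALG}]=\Omega(mD\Pi)$. Hence $a'=\Omega(D)$. ∎

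**Proof of Proposition 6.3.** Form a metrical task system whose states are the allocations with capacities $h_v$. There are at most $(|\mathcal C|+1)^H$ states. The distance between two states is the total $w'$-weight of their symmetric difference, and the task for request $r$ is $C_r$. Starting from empty caches, the optimum of this system is at most $2\,\mathrm{OPT}$.

On every metric with $m$ points, there is an $O(\log^2m)$-competitive randomized algorithm for metrical task systems [7]. After seeing $r$, this algorithm moves from $A$ to some $A'$ and pays $\mathrm{dist}(A,A')+C_r(A')$. We instead serve $r$ from $A$ and then move to $A'$. By (1), $C_r(A)\le C_r(A')+\mathrm{dist}(A,A')$, so this at most doubles the cost. ∎
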